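\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Hidden factors in fractional Brownian markets]{Hidden Factors in Fractional Brownian Markets:\\ Equivalence of Laws and the Range of Option Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $d$ stocks be driven, through a deterministic time varying volatility matrix, by $m$ independent fractional Brownian motions (fBm) with Hurst parameter $H\neq\frac12$. We give an explicit necessary and sufficient condition for the noise of this market to be equivalent in law to that of a market with $d$ factors and uniformly invertible volatility. The volatilities need only be bounded and integrable against fBm. For $\frac14<H<\frac34$ the condition is that one double integral, free of $H$, is finite. For all other $H$ a second condition is needed in general, and it is the same for $H$ and $1-H$. We then find all call prices given by the two factor markets that are equivalent to a one stock, one factor fractional Black--Scholes market. They fill the interval between the zero volatility price and the one factor price if $H>\frac12$, and between the one factor price and the spot price if $H<\frac12$. The same ranges occur among markets with $m=d\ge2$ and Lipschitz invertible volatility. Hence, once a second factor is allowed, the call price cannot be consistently estimated from stock prices on a fixed time interval.
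\end{abstract}
\maketitle

\section{\bf Introduction}

The fractional Black--Scholes market of Hu and {\O}ksendal (2003) and Elliott and van der Hoek (2003) is built on the Wick--It\^o--Skorohod integral and has closed form option prices; see Necula (2002). Lahiri and Sen (2017) let the volatility $\sigma_t$ depend on time. For $H>\frac12$ the price of a call with maturity $1$ is then a function of
\[
\theta=H(2H-1)\int_0^1\!\!\int_0^1\sigma_s\sigma_t|s-t|^{2H-2}\,ds\,dt .
\]
Their goal was to estimate $\theta$ from high frequency data and so to get confidence intervals for option prices. They proved a central limit theorem for the quadratic variation under bounded volatility, and noted that it is not centered at $\theta$.

This may look like a defect of one estimator. Power variations recover a regular scalar volatility (Corcuera, Nualart and Woerner (2006)), which can be inserted in the formula for $\theta$. But this remedy presumes that there is exactly one source of noise. With several sources, $\sigma_t$ is a vector and the product $\sigma_s\sigma_t$ becomes a scalar product. The price then depends on how the direction of $\sigma_t$ moves, whereas the local variance of returns only shows its length. For Brownian motion the direction has no effect on the law. For fBm it does, and one has to ask how much of it the data reveal.

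We answer this question exactly. Let $H\ne\frac12$, let $\sigma$ be a $d\times m$ and $\tau$ a $d\times d$ deterministic volatility, both bounded and integrable against fBm, and let $\tau^{-1}$ be bounded. Put $U=\tau^{-1}\sigma$ and $\beta=|H-\frac12|$. Theorem \ref{main} says that $\int\sigma\,dB^H$ and $\int\tau\,dB^H$ have equivalent laws if and only if
\begin{equation}\label{E}
\cE(U)=\int_0^1\!\!\int_0^1\frac{|U_sU_t^\top-\Id|^2}{|s-t|^2}\,ds\,dt
\end{equation}
and
\begin{equation}\label{R}
\cR(U)=\sum_{I\text{ dyadic}}\omega_I(U)^2,\qquad
\omega_I(U)=|I|^{2\beta-1}\int_I\!\int_I\frac{|U_s-U_t|^2}{|s-t|^{1+2\beta}}\,ds\,dt,
\end{equation}
are both finite. Their sum also gives the order of the squared Hellinger distance. The second condition follows from the first for all $d$ and $m$ precisely when $\frac14<H<\frac34$. For one stock, no consistent test can detect extra factors whose direction is H\"older continuous of order greater than $\max(\frac14,\beta)$.

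Such undetectable factors change option prices by a large amount. Theorem \ref{price} finds the exact range of call prices among equivalent markets. It also shows that with two or more stocks, and as many factors as stocks, the fractional risk-neutral measure is not unique. Theorems \ref{nocons} and \ref{ci} show that consistent estimators and shrinking confidence intervals for the price do not exist once a second factor is allowed. This difficulty is different from those raised by Sottinen and Valkeila (2003) and Bj\"ork and Hult (2005), which concern the economic meaning of Wick portfolios. Here the pricing rule is accepted as it stands.

The closest results on equivalence are the following. Baudoin and Nualart (2003) and Sottinen (2004) describe Gaussian processes equivalent to fBm through the existence of a square integrable Volterra kernel; see also Picard (2011). These descriptions do not say which volatilities admit such a kernel. Han and Schied (2023) treat changes of drift. Cheridito (2001) and van Zanten (2007) found the gap $\frac14$ between Hurst parameters beyond which one fBm is hidden by another. In our setting all factors have the same Hurst parameter and increments are not stationary.

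When $m=d$, condition (\ref{E}) is Sobolev regularity of order $\frac12$, which is familiar from Hilbert--Schmidt commutators and loop groups (Peller (1980), Pressley and Segal (1986)). The numbers $\omega_I$ are those whose supremum defines the $Q$ spaces of Ess\'en et al. (2000). We borrow from Rochberg and Semmes (1989) the idea of cutting a kernel into Whitney squares. The Hilbert--Schmidt norm controls the kernel on these squares up to additive constants, and the main step of our proof recovers the constants from the finiteness of the number of factors.

Section \ref{sec2} sets up the market. Section \ref{sec3} proves the criterion for equivalence. Option prices are studied in section \ref{sec4} and their estimation in section \ref{sec5}. Section \ref{sec6} contains closing remarks, and the Appendix states the standard facts that we use.

\section{\bf Model}\label{sec2}

Throughout, time runs over $[0,1]$, the parameter $H\in(0,1)$ is known, and $H\neq\frac12$. Let $B^H$ be a vector of $m<\infty$ independent fBm's. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $|I|$ for the length of an interval. Functions on $[0,1]$ are extended by zero.

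The Wiener integral of a deterministic $f$ has variance
\begin{equation}\label{four}
\|f\|_\cH^2=\int_\R|Mf|^2\,dt=c_H\int_\R|\xi|^{1-2H}|\hat f(\xi)|^2\,d\xi .
\end{equation}
Here $M$ is the operator of Elliott and van der Hoek (2003), $\hat f(\xi)=\int e^{-i\xi t}f_t\,dt$, and $c_H$ is such that $\|\one_{[0,t]}\|_\cH=t^H$. With $a(x)=H(2H-1)|x|^{2H-2}$, the inner product is
\begin{align}
\langle f,g\rangle_\cH&=\iint f_s\cdot g_t\;a(s-t)\,ds\,dt &&\text{if }H>\tfrac12,\label{ip1}\\
\langle f,g\rangle_\cH&=-\frac12\iint_{\R^2}(f_s-f_t)\cdot(g_s-g_t)\,a(s-t)\,ds\,dt &&\text{if }H<\tfrac12.\label{ip2}
\end{align}
If $f$ and $g$ are carried by non-overlapping intervals, then (\ref{ip1}) holds in both cases.

Let $\cA$ be the set of bounded measurable real functions on $[0,1]$ with $\|f\|_\cH<\infty$, and let $\cH$ be its completion. The set $\cA$ is an algebra containing all step functions and Lipschitz functions. For $H>\frac12$ it contains every bounded measurable function. A deterministic matrix function is \emph{admissible} if its entries lie in $\cA$. If an admissible square matrix has a bounded inverse, the inverse is admissible too. We write $\Sigma_{d,m}$ for the class of Lipschitz $d\times m$ matrix functions having rank $d$ at every time.

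For an admissible $d\times m$ volatility $\sigma$ with rows $\sigma^i$, put
\[
X_t=\int_0^t\sigma_s\,dB^H_s,\qquad v^i_\sigma(t)=\|\sigma^i\one_{[0,t]}\|_\cH^2 .
\]
We call $X$ the noise of the market and denote its law by $P_\sigma$. The interest rate $r$ and the drifts $\mu^i$ are deterministic and integrable, and $\tilde r_t=\int_0^tr_s\,ds$. The stock prices are
\begin{equation}\label{S}
S^i_t=S^i_0\exp\Big(X^i_t+\int_0^t\mu^i_s\,ds-\frac12v^i_\sigma(t)\Big),\qquad i=1,\dots,d,
\end{equation}
with fixed $S^i_0>0$. This is the Wick--It\^o--Skorohod solution of $dS^i_t=\mu^i_tS^i_t\,dt+S^i_t\sigma^i_t\,dB^H_t$; see Biagini et al. (2008). We take (\ref{S}) as the definition of the model. Lahiri and Sen (2017) study the case $d=m=1$.

\section{\bf Regarding the law of the noise, $H\neq\frac12$}\label{sec3}

\subsection{The criterion}

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. In Theorem \ref{main} and its lemmas these constants depend only on $H,d,m$. Equivalence of measures is written $\sim$, and $d_{\rm Hel}^2(P,P')=1-\int\sqrt{dP\,dP'}$.

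\begin{theorem}\label{main}
Let $H\in(0,1)$ with $H\ne\frac12$. Let $\sigma$ be an admissible $d\times m$ volatility, let $\tau$ be an admissible $d\times d$ volatility with bounded inverse, and put $U=\tau^{-1}\sigma$. Then $P_\sigma\sim P_\tau$ if $\cE(U)+\cR(U)<\infty$, and the two laws are mutually singular otherwise. Moreover
\begin{equation}\label{hel}
d_{\rm Hel}^2(P_\sigma,P_\tau)\asymp\min\{1,\ \cE(U)+\cR(U)\}.
\end{equation}
If $\cE(U)<\infty$, then $\sigma\sigma^\top=\tau\tau^\top$ almost everywhere.
\end{theorem}

\subsection{Dyadic notation}

The letters $I,J,L,G$, with or without primes, denote dyadic subintervals of $[0,1]$. We write $I\approx J$ if $I$ and $J$ have the same length and are equal or adjacent.

A \emph{Whitney square} is a product $Q=I\times J$ with $|I|=|J|=\ell_Q$ such that $I\not\approx J$, while the parents of $I$ and $J$ are adjacent. These squares form a partition $\cW$ of $[0,1]^2$ up to a null set, and $\ell_Q\le|s-t|\le4\ell_Q$ on $Q$. Each $I$ has at most three partners $J$, and at least one if $|I|\le\frac14$.

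A pair $(L,L')$ is \emph{far} if $L\times L'$ lies in a Whitney square, and \emph{near} otherwise. When $|L|\le|L'|$, the pair is near exactly if $L\subseteq G$ for some $G\approx L'$.

Let $h_L$ be $1$ on the left half of $L$, $-1$ on the right half, and $0$ elsewhere. Put
\[
\chi_I=|I|^{-H}\one_I,\qquad\psi_L=|L|^{-H}h_L,\qquad\mathcal B_I=\{\chi_I\}\cup\{\psi_L:L\subseteq I\}.
\]
For a scalar or matrix valued bilinear form $F$ on dyadic step functions, let
\[
\|F\|^2_{I\times J}=\sum_{f\in\mathcal B_I}\sum_{g\in\mathcal B_J}|F(f,g)|^2 .
\]
Let $[F]^2_{I\times J}$ be the same sum without the term $(\chi_I,\chi_J)$. By (\ref{haar}), $\mathcal B_{[0,1]}$ is a Riesz basis of $\cH$. So $\|F\|:=\|F\|_{[0,1]^2}$ is comparable to the Hilbert--Schmidt norm of $F$ on $\cH$. A function of $(s,t)$ acts as a bilinear form by integration.

For the matrix $U$ of the theorem, define
\[
k(s,t)=U_sU_t^\top-\Id,\qquad\bar U_I=\frac1{|I|}\int_IU,\qquad u_L=\frac1{|L|}\int Uh_L .
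\]
The mean of $k$ over $Q=I\times J$ is $\bar k_Q=\bar U_I\bar U_J^\top-\Id$. For $p>0$ put
\begin{equation}\label{wQ}
\begin{split}
w_Q(p)={}&|\bar k_Q|^2+\sum_{L\subseteq I}\Big(\frac{|L|}{\ell_Q}\Big)^p|u_L\bar U_J^\top|^2+\sum_{L'\subseteq J}\Big(\frac{|L'|}{\ell_Q}\Big)^p|\bar U_Iu_{L'}^\top|^2\\
&+\sum_{L\subseteq I}\sum_{L'\subseteq J}\Big(\frac{|L||L'|}{\ell_Q^2}\Big)^p|u_Lu_{L'}^\top|^2,
\end{split}
\end{equation}
and
\[
W_0=\sum_{Q\in\cW}|\bar k_Q|^2,\quad W(p)=\sum_{Q\in\cW}w_Q(p),\quad
e_I(p)=\sum_{L\subseteq I}\Big(\frac{|L|}{|I|}\Big)^p|u_L|^2,\quad R(p)=\sum_Ie_I(p)^2 .
\]
By Parseval's identity, $w_Q(1)$ is the mean of $|k|^2$ over $Q$. Together with (\ref{gag}) this gives
\begin{equation}\label{dict}
\cE(U)\asymp W(1)\ge W_0,\qquad\cR(U)\asymp R(1-2\beta).
\end{equation}

\subsection{Proof of the criterion}

The proof uses three lemmas, which follow it. Lemma \ref{whit} localizes the Hilbert--Schmidt norm. Lemma \ref{rigid} evaluates it on one Whitney square. Lemma \ref{coef} compares the sums $W$ and $R$.

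\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to $\tau=\Id$.} For an $\R^d$ valued dyadic step function $f$, the variance of $\int f\cdot dX$ under $P_\sigma$ is $\|\sigma^\top f\|^2_\cH$. By (\ref{dens}), the Feldman--H\'ajek criterion may be applied on $\cA^d$ in place of step functions. The map $f\mapsto g=\tau^\top f$ is a bijection of $\cA^d$, and $\sigma^\top f=U^\top g$. So the laws are equivalent if the following two conditions hold, and singular otherwise:
\begin{enumerate}
\item[(i)] the norms $\|U^\top g\|_\cH$ and $\|g\|_\cH$ are equivalent on $\cA^d$;
\item[(ii)] $\|\Gamma\|<\infty$, where $\Gamma$ is the matrix valued form with entries
\[
\Gamma^{ij}(f,g)=\langle fU^i,gU^j\rangle_\cH-\delta_{ij}\langle f,g\rangle_\cH,\qquad f,g\in\cA .
\]
\end{enumerate}
We shall prove that
\begin{equation}\label{goal}
\|\Gamma\|^2\asymp\cE(U)+\cR(U).
\end{equation}

\emph{Step 2: formulas for $\Gamma$.} On a product of non-overlapping intervals, $\Gamma$ is the function $k(s,t)a(s-t)$. If $UU^\top=\Id$ a.e., we also have
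\begin{equation}\label{diag}
\Gamma(\chi_I,\chi_I)=-\frac{|I|^{-2H}}2\int_I\!\int_I(U_s-U_t)(U_s-U_t)^\top a(s-t)\,ds\,dt .
\end{equation}
For $H>\frac12$ this follows by symmetrizing (\ref{ip1}). For $H<\frac12$ it follows from (\ref{ip2}), since the contributions from outside $I\times I$ cancel. The matrix (\ref{diag}) is semidefinite, so its norm is comparable to the absolute value of its trace. Therefore
\begin{equation}\label{diag2}
|\Gamma(\chi_I,\chi_I)|\asymp\omega_I(U)\ \text{ if }H<\tfrac12,\qquad
|\Gamma(\chi_I,\chi_I)|\lesssim\omega_I(U)\ \text{ if }H>\tfrac12 .
\end{equation}
In the second case we used $(|s-t|/|I|)^{4\beta}\le1$.

\emph{Step 3: the lower bound in (\ref{goal}).} Suppose that $\|\Gamma\|<\infty$. Lemmas \ref{whit}(a) and \ref{rigid} give
\[
W_0\le W(2-2H)\lesssim\sum_{Q\in\cW}[\Gamma]_Q^2\lesssim\|\Gamma\|^2 .
\]
By Lemma \ref{coef}, $UU^\top=\Id$ a.e. and $\cE(U)\asymp W(1)\lesssim W_0\lesssim\|\Gamma\|^2$. If $H>\frac12$, then $2-2H=1-2\beta$, and Lemma \ref{coef}(c) gives $\cR(U)\lesssim W(2-2H)\lesssim\|\Gamma\|^2$. If $H<\frac12$, the same bound on $\cR(U)$ follows from (\ref{diag2}) and Lemma \ref{whit}(c).

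\emph{Step 4: the upper bound in (\ref{goal}).} If $\cE(U)<\infty$, then $W_0<\infty$, and $UU^\top=\Id$ a.e. by Lemma \ref{coef}. This is the last assertion of the theorem. The sum $R(p)$ is nonincreasing in $p$, and $2-2H\ge1-2\beta$. So Lemmas \ref{rigid} and \ref{coef}(c) give
\[
\sum_{Q\in\cW}\|\Gamma\|_Q^2\lesssim W_0+R(2-2H)\lesssim\cE(U)+\cR(U).
\]
Let $I\approx I'$ with $I\ne I'$. Then $I\times I'$ is a union of Whitney squares, three of each smaller size, and $ka$ is integrable on it. By the Cauchy--Schwarz inequality,
\[
|\Gamma(\chi_I,\chi_{I'})|^2\le\Big(\sum_{Q\subset I\times I'}\Big(\frac{\ell_Q}{|I|}\Big)^{2H}\|\Gamma\|_Q\Big)^2\lesssim\sum_{Q\subset I\times I'}\Big(\frac{\ell_Q}{|I|}\Big)^{2H}\|\Gamma\|_Q^2 .
\]
A given $Q$ lies in at most one such product of each size. So the sum of these terms is $\lesssim\sum_Q\|\Gamma\|_Q^2$. The terms with $I=I'$ sum to $\lesssim\cR(U)$, by (\ref{diag2}). Lemma \ref{whit}(b) completes the proof of (\ref{goal}).

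\emph{Step 5: conclusion.} We check that (ii) implies (i). Under (ii) the form $\Gamma$ is bounded on dyadic step functions, hence on $\cA$ by (\ref{dens}). So multiplication by each entry of $U$ is bounded for $\|\cdot\|_\cH$. This bounds $\|U^\top g\|_\cH$ by a multiple of $\|g\|_\cH$. The identity $g=U(U^\top g)$, from Step 3, gives the reverse bound. The criterion is proved.

In the singular case both sides of (\ref{hel}) equal $1$. In the equivalent case, let $\lambda_j>-1$ be the eigenvalues of $\Gamma$ as a symmetric form on $\cH^d$. Simultaneous diagonalization of the two Gaussian laws gives
\[
d_{\rm Hel}^2(P_\sigma,P_\tau)=1-\prod_j\Big(\frac{2\sqrt{1+\lambda_j}}{2+\lambda_j}\Big)^{1/2}\asymp\min\Big\{1,\sum_j\lambda_j^2\Big\},
\]
and (\ref{hel}) follows from (\ref{goal}).
\end{proof}

\begin{lemma}\label{whit}
Every bilinear form $F$ on dyadic step functions satisfies:
\begin{enumerate}
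\item[(a)] $\sum_{Q\in\cW}[F]_Q^2\lesssim\|F\|^2$;
\item[(b)] $\|F\|^2\lesssim\sum_{Q\in\cW}\|F\|_Q^2+\sum_{I\approx I'}|F(\chi_I,\chi_{I'})|^2$;
\item[(c)] if $H<\frac34$, then $\sum_I|F(\chi_I,\chi_I)|^2\lesssim\|F\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $L$. Let $\mathcal P$ consist of the intervals $G\approx L$, and of the intervals $J$ such that $I\times J\in\cW$ for some $I\supseteq L$. This is a finite partition of $[0,1]$ with at most six cells of each length. Let $\mathcal T$ be the set of dyadic intervals that strictly contain a cell. These are exactly the $L'$ with $|L'|>|L|$ for which $(L,L')$ is near.

The families $\{\chi_J:J\in\mathcal P\}$ and $\{1\}\cup\{\psi_{L'}:L'\in\mathcal T\}$ span the same space. Indeed $1=\sum_{J\in\mathcal P}|J|^H\chi_J$, and
\[
\chi_J=|J|^{1-H}+\sum_{L'\supsetneq J}\pm\Big(\frac{|J|}{|L'|}\Big)^{1-H}\psi_{L'},\qquad
\psi_{L'}=\sum_{J\in\mathcal P,\ J\subsetneq L'}\pm\Big(\frac{|J|}{|L'|}\Big)^{H}\chi_J .
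\]
In both transition matrices, the absolute row and column sums are bounded by geometric series that do not depend on $L$. By Schur's test both matrices are uniformly bounded on $\ell^2$. Hence
\[
|F(\psi_L,1)|^2+\sum_{L'\in\mathcal T}|F(\psi_L,\psi_{L'})|^2\asymp\sum_{J\in\mathcal P}|F(\psi_L,\chi_J)|^2 .
\]
Sum this over $L$, and do the same with the two arguments exchanged. Then add to both sides the remaining terms of $\|F\|^2$. These come from $(1,1)$, from the far pairs, and from the near pairs of equal length. The result is
\begin{equation}\label{split}
\|F\|^2\asymp|F(1,1)|^2+\sum_{Q\in\cW}[F]_Q^2+\sum_{G\approx L}\Big(|F(\psi_L,\chi_G)|^2+|F(\chi_G,\psi_L)|^2+|F(\psi_L,\psi_G)|^2\Big).
\end{equation}
This contains (a).

Each value of $F$ in the last sum is a combination, with coefficients $\pm2^{-2H}$, of four values $F(\chi_I,\chi_{I'})$ at halves of $L$ and $G$. For such halves either $I\approx I'$ or $I\times I'\in\cW$. This gives (b).

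For (c), put $x_I=F(\chi_I,\chi_I)$. If $I$ is a half of $L$, then $\chi_I=2^{H-1}(\chi_L\pm\psi_L)$. So $x_I=2^{2H-2}x_L+y_I$, where $\sum|y_I|^2\lesssim\|F\|^2$ by (\ref{split}). Let $z_n$ be the $\ell^2$ norm of $(x_I)_{|I|\ge2^{-n}}$. Since each $L$ has two halves, $z_n\le2^{2H-3/2}z_n+C\|F\|$. For $H<\frac34$ this bounds $z_n$ uniformly in $n$.
\end{proof}

\begin{lemma}\label{rigid}
For every Whitney square $Q$ we have $[\Gamma]^2_Q\asymp\|\Gamma\|^2_Q\asymp w_Q(2-2H)$.
\end{lemma}

\begin{proof}
All three quantities are unchanged by an affine change of the time variable. So we may assume that $I=[0,1]$ and that $J$ is one of $I\pm2$, $I\pm3$. Then $w_Q(2-2H)=\|k\|_Q^2$, and $\Gamma=ka$ on $Q$.

Multiplication by a function that is smooth near $Q$ is bounded for $\|\cdot\|_Q$. To see this, expand a smooth periodic extension of the function in a double Fourier series. Each term is a function of $s$ times a function of $t$. By (\ref{mult}), it acts on Hilbert--Schmidt forms with a norm that is polynomial in the frequencies, while the coefficients decay faster than any power. We apply this to $a(s-t)$ and to $1/a(s-t)$, and get $\|\Gamma\|_Q\asymp\|k\|_Q$.

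It remains to bound $c=\Gamma(\chi_I,\chi_J)$ by $[\Gamma]_Q$. We argue for one matrix entry at a time. The constant function $c$ has only one nonzero coefficient, the one at $(\chi_I,\chi_J)$. Therefore
\[
[\Gamma]_Q=\|ka-c\|_Q\gtrsim\|k-c/a\|_Q .
\]
Each entry of $k$ is a sum of at most $m+1$ products of a function of $s$ and a function of $t$. So it has rank at most $m+1$.

On the other hand, $1/a$ has infinite rank on $Q$. Otherwise the functions $s\mapsto|s-t|^{2-2H}$, $t\in J$, would span a finite dimensional space, and this space would contain all their derivatives in $t$. As $2-2H$ is not an integer, these derivatives are nonzero multiples of $|s-t|^{2-2H-j}$, $j\ge0$, which are linearly independent.

The Hilbert--Schmidt forms of rank at most $m+1$ form a closed set that is stable under scalar multiplication. So $1/a$ lies at a distance $\delta>0$ from this set, and $\|k-c/a\|_Q\ge\delta|c|$. There are only four positions of $J$, so $\delta$ can be taken to depend only on $H$ and $m$.
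\end{proof}

\begin{lemma}\label{coef}
Suppose that $W_0<\infty$. Then $UU^\top=\Id$ a.e., and:
\begin{enumerate}
\item[(a)] $\sum_L|u_L|^4+\sum_L|u_L\bar U_L^\top|^2\lesssim W_0$;
\item[(b)] $R(p)\lesssim W_0$ for $p>\frac12$;
\item[(c)] $W(p)\asymp W_0+R(p)$ for every $p>0$.
\end{enumerate}
Here the constants may also depend on $p$.
\end{lemma}

\begin{proof}
Let $s$ be a Lebesgue point of $U$, and take Whitney squares $Q=I\times J$ with $s\in I$ and $\ell_Q\to0$. Then $\bar k_Q\to U_sU_s^\top-\Id$. The limit is zero because $W_0<\infty$. Consequently
\begin{equation}\label{trace}
|U_s-U_t|^2=-2\tr k(s,t)\quad\text{a.e.}
\end{equation}

(a) The number $|u_L|^2$ is at most the mean of $|U-\bar U_L|^2$ over $L$. By (\ref{trace}) this equals the mean of $-\tr k$ over $L\times L$. Also $u_L\bar U_L^\top$ is the mean of $h_L(s)k(s,t)$ over $L\times L$. This square is a union of Whitney squares, and $h_L(s)$ is constant on each of them. By Jensen's inequality,
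\[
|u_L|^4+|u_L\bar U_L^\top|^2\lesssim\sum_{Q\subset L\times L}\Big(\frac{\ell_Q}{|L|}\Big)^2|\bar k_Q|^2 .
\]
Summing over $L$ proves (a).

(b) An interval $I$ has $2^n$ dyadic subintervals of length $2^{-n}|I|$. The Minkowski and Cauchy--Schwarz inequalities give
\[
R(p)^{1/2}\le\sum_{n\ge0}2^{-np}\,2^{n/2}\Big(\sum_L|u_L|^4\Big)^{1/2},
\]
and (a) applies.

(c) Write $e_I=e_I(p)$. We first bound $W(p)$ from above. The last sum in (\ref{wQ}) is at most $e_Ie_J$. The two middle sums are symmetric, so we treat the first of them. Write
\[
\bar U_J=\bar U_L+(\bar U_J-\bar U_I)+(\bar U_I-\bar U_L).
\]
By (\ref{trace}), $|\bar U_J-\bar U_I|^2\lesssim|\bar k_Q|$. Moreover
\[
|\bar U_I-\bar U_L|^2\le\Big(\sum_{L\subsetneq G\subseteq I}|u_G|\Big)^2\lesssim\sum_{L\subsetneq G\subseteq I}\Big(\frac{|I|}{|G|}\Big)^{p/2}|u_G|^2 .
\]
Since $|u_G|^2\le e_G$, the sum in question is bounded by a constant times
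\[
\sum_{L\subseteq I}\Big(\frac{|L|}{|I|}\Big)^p|u_L\bar U_L^\top|^2+|\bar k_Q|\,e_I+\sum_{G\subseteq I}\Big(\frac{|G|}{|I|}\Big)^{p/2}e_G^2 .
\]
Each $I$ has at most three partners. Summing over $Q$ and using (a), we get $W(p)\lesssim W_0+R(p)$.

For the converse we must show that $R(p)\lesssim W(p)$. Let $e_{I,n}$ and $R_n<\infty$ be defined like $e_I$ and $R(p)$, but using only the $u_L$ with $|L|\ge2^{-n}$. All sums below are restricted in this way. The number $e_{I,n}$ is the trace of the $m\times m$ matrix $A_I=\sum_{L\subseteq I}(|L|/|I|)^pu_L^\top u_L$. Hence
\[
e_{I,n}^2\le m|A_I|^2=m\sum_{L,L'\subseteq I}\Big(\frac{|L||L'|}{|I|^2}\Big)^p|u_Lu_{L'}^\top|^2 .
\]
Summing over $I$ gives
\[
R_n\lesssim\sum_{L,L'}\Big(\frac{|L||L'|}{\operatorname{diam}(L\cup L')^2}\Big)^p|u_Lu_{L'}^\top|^2 .
\]
The far pairs contribute at most $W(p)$. The near pairs contribute at most $2\sum_{G\approx L'}|u_{L'}|^2e_{G,n}$, which is $\lesssim W_0^{1/2}R_n^{1/2}$ by (a). Thus $R_n\lesssim W(p)+W_0^{1/2}R_n^{1/2}$. As $W_0\le W(p)$, it follows that $R_n\lesssim W(p)$. Now let $n\to\infty$.
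\end{proof}

\subsection{Special cases and sharpness}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\sigma\sigma^\top=\tau\tau^\top$ a.e.
\begin{enumerate}
\item[(a)] If $\frac14<H<\frac34$, then $P_\sigma\sim P_\tau$ if and only if $\cE(U)<\infty$. For $d=1$ this condition reads $\iint_{[0,1]^2}|U_s-U_t|^4|s-t|^{-2}\,ds\,dt<\infty$.
\item[(b)] If $m=d$, then $P_\sigma\sim P_\tau$ if and only if $\iint_{[0,1]^2}|U_s-U_t|^2|s-t|^{-2}\,ds\,dt<\infty$.
\item[(c)] The laws are equivalent if $U$ is H\"older continuous of order $\gamma>\frac12$. For $d=1$ it is enough that $\gamma>\gamma_H:=\max(\frac14,\beta)$. For $d=1$, $m=2$ and $H>\frac14$, the order $\gamma_H$ is not enough.
\item[(d)] If $H\le\frac14$ or $H\ge\frac34$, there is an example with $d=1$, $m=2$ and $\cE(U)<\infty$ in which the laws are singular.
\end{enumerate}
\end{corollary}

\begin{proof}
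(a) Here $1-2\beta>\frac12$, so $\cR(U)\lesssim\cE(U)$ by (\ref{dict}) and Lemma \ref{coef}(b). For $d=1$ we have $k(s,t)=-\frac12|U_s-U_t|^2$.

(b) Now $U$ is orthogonal, so $|k(s,t)|=|U_s-U_t|$. Since $\sum_{I\ni s,t}|I|^{2\beta-1}\lesssim|s-t|^{2\beta-1}$, we get $\sum_I\omega_I(U)\lesssim\cE(U)$. Hence $\cR(U)\lesssim\cE(U)^2$.

(c) Let $|U_s-U_t|\le\Lambda|s-t|^\gamma$ with $\gamma>\gamma_H$. Then $\omega_I(U)\lesssim\Lambda^2|I|^{2\gamma}$ and $\cR(U)\lesssim\Lambda^4$, with constants depending on $\gamma$. In general $|k(s,t)|\le|U_s-U_t|$, so $\cE(U)<\infty$ if $\gamma>\frac12$. For $d=1$ the formula for $k$ in (a) gives
\begin{equation}\label{hold}
\cE(U)+\cR(U)\lesssim\Lambda^4 .
\end{equation}

For the examples take $\tau=1$ and $U=(\cos\varphi,\sin\varphi)$ with $|\varphi|\le1$. Then $|U_s-U_t|\asymp|\varphi_s-\varphi_t|$. For small $\varepsilon>0$, the function $\varphi_t=\varepsilon\sum_{j\ge0}2^{-j\gamma_H}\sin(2\pi2^jt)$ is H\"older continuous of order $\gamma_H$, and $U$ is admissible if $H>\frac14$. Parseval's identity gives $\int_0^{1-x}(\varphi_{t+x}-\varphi_t)^2dt\gtrsim x^{2\gamma_H}$ for small $x$. If $\gamma_H=\frac14$, Jensen's inequality then gives $\cE(U)=\infty$. If $\gamma_H=\beta$, we get $\omega_{[0,1]}(U)=\infty$.

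(d) Here $\beta\ge\frac14$. Put
\[
\phi_n(t)=n^{-1/2}\sum_{j=1}^n2^{-j\beta}\sin(2\pi2^jt)\,\one_{[0,1]}(t).
\]
For $\beta<\frac12$ the Sobolev seminorms of order $\beta$ on the interval and on the circle are equivalent. So $\omega_{[0,1]}(\phi_n)\asymp1$, and $\|\phi_n\|_\cH\lesssim1$. For $x>0$ we have $|\phi_n(t+x)-\phi_n(t)|\lesssim n^{-1/2}\min(1,x^{1/4},2^{3n/4}x)$. Therefore
\[
\iint_{\R^2}\frac{|\phi_n(s)-\phi_n(t)|^4}{|s-t|^2}\,ds\,dt\lesssim\frac1n .
\]
This integral is invariant under affine changes of time. Let $\varphi_t=\varepsilon\sum_{i\ge1}\phi_{16^i}(2^it-1)$. The $i$th term has $\cH$ norm $\lesssim2^{-iH}$, so $U$ is admissible. Minkowski's inequality gives $\cE(U)^{1/4}\lesssim\sum_i2^{-i}<\infty$. But $\omega_I(U)\asymp\varepsilon^2$ for every $I=[2^{-i},2^{1-i}]$, so $\cR(U)=\infty$.
\end{proof}

\section{\bf On the price of the European call option}\label{sec4}

\subsection{Risk-neutral measures}

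From now on constants may depend on the volatility and on the contract. Let $\hat P_\sigma$ be the law of the prices (\ref{S}) when every $\mu^i$ equals $r$. Following Elliott and van der Hoek (2003) and Lahiri and Sen (2017), the price at time $0$ of a claim $F(S_1)$ is
\[
\pi_F(\sigma)=e^{-\tilde r_1}\int F(S_1)\,d\hat P_\sigma .
\]
For a call on the first stock with strike $K>0$ this is $\BS(\theta(\sigma))$, where $\theta(\sigma)=\|\sigma^1\|_\cH^2$ and
\[
\BS(\theta)=S^1_0\Phi(d_+)-Ke^{-\tilde r_1}\Phi(d_-),\qquad d_\pm=\frac{\log(S_0^1/K)+\tilde r_1\pm\theta/2}{\sqrt\theta}.
\]
Here $\Phi$ is the standard normal distribution function. The function $\BS$ has a continuous positive derivative on $(0,\infty)$. It increases from $\BS(0)=(S^1_0-Ke^{-\tilde r_1})^+$ to $S^1_0$.

The drift $-\frac12v_\sigma$ in (\ref{S}) contains $\theta(\sigma)$ itself, since $v^1_\sigma(1)=\theta(\sigma)$. The next lemma shows that this drift does not change the null sets.

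\begin{lemma}\label{drift}
Suppose that $d=1$ and $\sigma$ is admissible, or that $\sigma\in\Sigma_{d,m}$. Then the law of the process $(\log(S^i_t/S^i_0)-\tilde r_t)_{i\le d}$ under $\hat P_\sigma$ is equivalent to $P_\sigma$. If $\sigma\in\Sigma_{d,m}$ and every $\mu^i-r$ is Lipschitz, then the law of the prices (\ref{S}) is equivalent to $\hat P_\sigma$.
\end{lemma}

\begin{proof}
For real vector functions $f,g$ of finite $\cH$ norm, define
\[
\cC(f,g)=\frac{c_H}{\sin\pi H}\int_\R(i\xi)^{1-2H}\,\overline{\hat f(\xi)}\cdot\hat g(\xi)\,d\xi,
\]
using the principal branch. Then $|\cC(f,g)|\lesssim\|f\|_\cH\|g\|_\cH$. The even part of $(i\xi)^{1-2H}$ is $\sin(\pi H)|\xi|^{1-2H}$, so $\cC(f,f)=\|f\|^2_\cH$.

The function $(i\xi)^{1-2H}$ is the Fourier transform of the Riemann--Liouville kernel of order $2H-1$, a distribution supported in $[0,\infty)$. Hence $\cC(f,g)=0$ if $f$ is carried by $[0,t]$ and $g$ by $[t,1]$. This is clear after shifting $g$ slightly to the right and mollifying both functions, and these operations converge in the norm (\ref{four}).

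It follows that $v^i_\sigma(t)=\cC(\sigma^i\one_{[0,t]},\sigma^i)$. So for every scalar step function $f$,
\begin{equation}\label{dv}
\int f\,dv^i_\sigma=\cC(f\sigma^i,\sigma^i),\qquad\Big|\int f\,dv_\sigma^i\Big|\lesssim\|f\sigma^i\|_\cH .
\end{equation}
For $d=1$ this is the Cameron--Martin condition (\ref{cm}) for $v_\sigma$.

Now let $\sigma\in\Sigma_{d,m}$ and let $f$ be an $\R^d$ valued step function. Since $f=(\sigma\sigma^\top)^{-1}\sigma(\sigma^\top f)$, inequality (\ref{mult}) gives $\|f^i\sigma^i\|_\cH\lesssim\|f\|_\cH\lesssim\|\sigma^\top f\|_\cH$. So (\ref{cm}) holds for $v_\sigma$ again. Finally, (\ref{haar}) and (\ref{mult}) give $|\int f^i(\mu^i-r)\,dt|\lesssim\|f\|_\cH$, which proves the last assertion.
\end{proof}

\subsection{The range of the call price}

For a volatility $\tau$ with first row $\tau^1$, let $\rho_t=|\tau^1_t|$ and $\theta^*=\|\rho\|_\cH^2$. Thus $\BS(\theta^*)$ is the call price in the one factor model with volatility $\rho$. Define
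\begin{equation}\label{J}
\mathcal J=\begin{cases}\big(\BS(0),\ \BS(\theta^*)\big]&\text{if }H>\frac12,\\[3pt]
\big[\BS(\theta^*),\ S^1_0\big)&\text{if }H<\frac12.\end{cases}
\end{equation}

\begin{theorem}\label{price}
Let $H\neq\frac12$. In each of the following cases, $\{\BS(\theta(\sigma)):\hat P_\sigma\sim\hat P_\tau\}=\mathcal J$.
\begin{enumerate}
\item[(a)] $d=1$, the volatility $\tau$ is scalar and admissible with $\inf\tau>0$, and $\sigma$ ranges over the admissible $1\times m$ volatilities, for a fixed $m\ge2$.
\item[(b)] $d\ge2$, $\tau\in\Sigma_{d,d}$, and $\sigma$ ranges over $\Sigma_{d,d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{drift}, $\hat P_\sigma\sim\hat P_\tau$ if and only if $P_\sigma\sim P_\tau$. In that case Theorem \ref{main} gives $|\sigma^1|=\rho$ a.e. So
\[
\sigma^1_s\cdot\sigma^1_t\le\rho_s\rho_t\qquad\text{and}\qquad|\sigma^1_s-\sigma^1_t|\ge|\rho_s-\rho_t| .
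\]
By (\ref{ip1}) and (\ref{ip2}), $\theta(\sigma)\le\theta^*$ if $H>\frac12$, and $\theta(\sigma)\ge\theta^*$ if $H<\frac12$. Also $0<\theta(\sigma)<\infty$. Thus the price lies in $\mathcal J$.

Conversely, for $\lambda\ge0$ we construct an equivalent market whose volatility $\sigma_\lambda$ has first row
\begin{equation}\label{row}
\rho_t\,(\cos\lambda t,\ \sin\lambda t,\ 0,\dots,0).
\end{equation}
In case (a), let $\sigma_\lambda$ be this row. In case (b), take the lower triangular Cholesky factor of $\tau\tau^\top$. It is Lipschitz and has first row $(\rho,0,\dots,0)$. Multiply it on the right by the rotation of the first two coordinates that produces (\ref{row}). In both cases $U=\tau^{-1}\sigma_\lambda$ is Lipschitz and $UU^\top=\Id$. So the laws are equivalent, by Corollary \ref{cor}(c).

The function $\lambda\mapsto\theta(\sigma_\lambda)$ is continuous by (\ref{mult}), and it equals $\theta^*$ at $\lambda=0$. Let $\lambda\to\infty$. If $H>\frac12$, then
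\[
\theta(\sigma_\lambda)=\iint\rho_s\rho_t\cos(\lambda(s-t))\,a(s-t)\,ds\,dt\longrightarrow0
\]
by the Riemann--Lebesgue lemma. If $H<\frac12$, then
\[
\theta(\sigma_\lambda)=c_H\int_\R|\xi+\lambda|^{1-2H}|\hat\rho(\xi)|^2\,d\xi\longrightarrow\infty
\]
by Fatou's lemma. So every point of $\mathcal J$ is attained.
\end{proof}

In case (b), the process $\int\sigma^{-1}dX$ is a $d$ dimensional fBm that generates the same filtration as the prices. So each of the equivalent measures $\hat P_\sigma$ turns the same price process into a risk-neutral fractional market with as many factors as stocks. These measures give different prices to the same call, even when $\tau$ is constant. For Brownian motion they would all coincide.

\section{\bf Estimation of the option price from discrete observations}\label{sec5}

We observe $S_{j/N}$ for $j=0,\dots,N$, under $\hat P_\sigma$, and let $N\to\infty$. An estimator is \emph{consistent} on a class of volatilities if it converges in probability to its target for each member of the class. Convergence in probability is preserved under an equivalent change of measure. So, by Lemma \ref{drift}, Theorems \ref{nocons} and \ref{end} also hold when the excess returns $\mu^i-r$ are arbitrary Lipschitz functions.

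\subsection{Prices have no consistent estimator}

\begin{theorem}\label{nocons}
Let $H\ne\frac12$ and $m\ge\max(2,d)$. Let $F$ be bounded and continuous on $[0,\infty)^d$. If $\pi_F$ has a consistent estimator on $\Sigma_{d,m}$, then $\pi_F$ is constant on $\Sigma_{d,m}$. In particular, neither the put price nor the call price has a consistent estimator on this class.
\end{theorem}

\begin{proof}
Let $V_j(t)$ be the rotation by the angle $t$ in the coordinates $j$ and $j+1$ of $\R^m$, and put
\[
V(t)=V_1(t)V_2(2t)\cdots V_{m-1}(2^{m-2}t).
\]
A sum $\sum_j\epsilon_j2^j$ with $\epsilon_j\in\{0,\pm1\}$ vanishes only if every $\epsilon_j$ does. So the mean of $V$ over a period is the product of the means of its factors. The mean of $V_j$ is the diagonal projection that deletes the coordinates $j$ and $j+1$. Hence $V$ has mean zero.

Fix $\sigma\in\Sigma_{d,m}$ and put $\sigma^{(\lambda)}_t=\sigma_tV(\lambda t)$. Apply Corollary \ref{cor}(c) to both volatilities, with $\tau=(\sigma\sigma^\top)^{1/2}$, and then use Lemma \ref{drift}. This gives $\hat P_{\sigma^{(\lambda)}}\sim\hat P_\sigma$. A consistent estimator has the same limit under both laws. Therefore $\pi_F(\sigma)=\pi_F(\sigma^{(\lambda)})$ for all $\lambda$.

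Let $\lambda\to\infty$. Each row of $\sigma^{(\lambda)}$ has a fixed positive $L^2$ norm, and its Fourier transform tends to zero pointwise and boundedly. By (\ref{four}), its $\cH$ norm tends to $0$ if $H>\frac12$, and to $\infty$ if $H<\frac12$. By (\ref{S}), $S_1$ then converges in law to $e^{\tilde r_1}S_0$ in the first case and to $0$ in the second. So $\pi_F(\sigma)$ equals $e^{-\tilde r_1}F(e^{\tilde r_1}S_0)$ or $e^{-\tilde r_1}F(0)$, respectively. Neither value depends on $\sigma$.

A put has a bounded continuous payoff and a nonconstant price. The call price differs from it by a known constant.
\end{proof}

\subsection{Confidence intervals do not shrink}

The next bound holds for every $N$, and even for a continuous record. It applies when the one factor model is true. The interval is only asked to be valid for one further model.

\begin{theorem}\label{ci}
Let $H\neq\frac12$, let $\tau$ be as in Theorem \ref{price}(a), and let $\sigma_\lambda(t)=\tau_t(\cos\lambda t,\sin\lambda t)$. There are $c_1,c_2>0$ such that the following holds for all $\lambda\in(0,1]$ and $\varepsilon>0$. Suppose that an interval computed from the path of $S$ covers the true call price with probability at least $1-\varepsilon$, both under $\hat P_\tau$ and under $\hat P_{\sigma_\lambda}$. Then
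\[
\hat P_\tau\big(\text{its length is at least }c_1\lambda^2\big)\ge1-2\varepsilon-c_2\lambda^2 .
\]
\end{theorem}

\begin{proof}
Both (\ref{ip1}) and (\ref{ip2}) give
\[
\theta(\sigma_\lambda)-\theta(\tau)=-\iint\tau_s\tau_t\,\big(1-\cos(\lambda(s-t))\big)\,a(s-t)\,ds\,dt .
\]
The absolute value of this is $\asymp\lambda^2$. So the two call prices differ by at least $c_1\lambda^2$.

By (\ref{hel}) and (\ref{hold}), the total variation distance between $P_{\sigma_\lambda}$ and $P_\tau$ is $O(\lambda^2)$. The Lipschitz norms of $\cos\lambda t-1$ and $\sin\lambda t$ are $O(\lambda^2)$ and $O(\lambda)$. So (\ref{dv}) and (\ref{mult}) give
\[
\Big|\int f\,d(v_{\sigma_\lambda}-v_\tau)\Big|\lesssim\lambda^2\|f\tau\|_\cH
\]
for step functions $f$. By (\ref{cm}), the difference of the drifts moves $P_\tau$ by $O(\lambda^2)$ in total variation. Hence $\hat P_{\sigma_\lambda}$ and $\hat P_\tau$ differ by at most $c_2\lambda^2$ on every event. Under $\hat P_\tau$, the interval therefore contains both prices with probability at least $1-2\varepsilon-c_2\lambda^2$.
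\end{proof}

\subsection{Estimation of the range}

The end point $\BS(\theta^*)$ of the interval (\ref{J}) can be estimated, by the usual device of localizing the quadratic variation. Cut $[0,1]$ into $n=\lceil\log N\rceil$ equal blocks $D_0,\dots,D_{n-1}$. Let $\tilde\rho_b^{\,2}$ be $N^{2H}$ times the average of the squared increments of $\log S^1-\tilde r$ over the sampling intervals inside $D_b$. With $\tilde\rho_b\ge0$, put
\[
\hat\theta_N=\Big\|\sum_b\tilde\rho_b\one_{D_b}\Big\|^2_\cH .
\]

\begin{theorem}\label{end}
If $\sigma\in\Sigma_{d,m}$ and $\rho=|\sigma^1|$, then $\hat\theta_N\to\|\rho\|^2_\cH$ in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{drift} we may replace $\log S^1-\tilde r$ by $X^1$. By scaling and (\ref{mult}), for an interval $D$ and a Lipschitz function $g$,
\begin{equation}\label{loc}
\|g\one_D\|_\cH\lesssim|D|^H\big(\sup\nolimits_D|g|+|D|\operatorname{Lip}g\big).
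\end{equation}
On $D_b$, freeze $\sigma^1$ at the time $b/n$. By (\ref{loc}) this changes each increment, multiplied by $N^H$, by $O(1/n)$ in $L^2$. Hence $\tilde\rho_b=\rho_{b/n}Z_b+O(1/n)$ in $L^2$. Here $Z_b\ge0$, and $Z_b^2$ is the mean square of about $N/n$ consecutive values of a standard fractional Gaussian noise.

The correlations of this noise decay polynomially. So $\mathrm E|Z_b-1|\le\mathrm E|Z_b^2-1|\lesssim(N/n)^{-\eta}$ for some $\eta>0$. The triangle inequality and (\ref{loc}) now give
\[
\mathrm E\Big\|\sum_b\tilde\rho_b\one_{D_b}-\rho\Big\|_\cH\lesssim n^{1-H}\big(n^{-1}+(N/n)^{-\eta}\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\section{\bf Conclusions}\label{sec6}

For $H\neq\frac12$ and admissible deterministic volatilities, we have found all markets with finitely many factors whose noise is equivalent to that of a given market with uniformly invertible volatility. The answer depends on $H$ only through $|H-\frac12|$, and does not depend on $H$ for $\frac14<H<\frac34$. In the settings of Theorem \ref{price}, the equivalent markets give a whole interval of call prices. The one factor formula gives its largest element under long memory and its smallest element when $H<\frac12$.

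\subsection{Future directions}
\begin{enumerate}
\item Theorem \ref{main} requires one of the two volatilities to be square. Two rectangular volatilities can be compared through a square one when they are regular enough, as in the proof of Theorem \ref{nocons}. We do not treat two irregular rectangular volatilities.
\item The factors could be given different Hurst parameters. The criterion would then have to be combined with that of van Zanten (2007).
\end{enumerate}

\subsection{Comments}
\begin{itemize}
\item The finiteness of $m$ cannot be dropped from Theorem \ref{main}. Let $H\ge\frac34$ and let $\varepsilon>0$ be small. By P\'olya's criterion there are unit vectors $U_t\in\ell^2$ with $U_s\cdot U_t=1-\varepsilon|s-t|^{2-2H}$. Then $\Gamma(f,g)=-\varepsilon H(2H-1)\int f\int g$ is small and has rank one, so the law is equivalent to that of fBm. Yet $\cE(U)=\infty$.
\item The negative results concern one price path on a fixed time interval. Independent repetitions of the market, or quoted option prices, would determine $\theta$.
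\end{itemize}

\section{\bf Appendix}

\subsection{The space $\cH$}

For functions supported in $[0,1]$, the norm (\ref{four}) is equivalent to the $L^2$ Sobolev norm of order $\frac12-H$ on $\R$; see Jolis (2007). Lipschitz functions are multipliers of this Sobolev space, so
\begin{equation}\label{mult}
\|gf\|_\cH\lesssim(\sup|g|+\operatorname{Lip}g)\,\|f\|_\cH .
\end{equation}
The Haar system characterizes the Sobolev spaces of order strictly between $-\frac12$ and $\frac12$; see Triebel (2010), Chapter 2. With $f_L=|L|^{-1}\int fh_L$, we use this in two forms, valid for bounded measurable $f$:
\begin{equation}\label{haar}
\|f\|_\cH^2\asymp\Big|\int_0^1f\Big|^2+\sum_L|L|^{2H}|f_L|^2,
\end{equation}
\begin{equation}\label{gag}
\omega_I(f)\asymp\sum_{L\subseteq I}\Big(\frac{|L|}{|I|}\Big)^{1-2\beta}|f_L|^2 .
\end{equation}

Let $f\in\cA$, and let $f^{(n)}$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-n}$. Then $f^{(n)}\to f$ boundedly almost everywhere, and in $\cH$ by (\ref{haar}). Moreover
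\begin{equation}\label{dens}
\|gf^{(n)}-gf\|_\cH\to0\qquad\text{for every }g\in\cA .
\end{equation}
For $H>\frac12$ this is dominated convergence in (\ref{ip1}). For $H<\frac12$, put $z=f^{(n)}-f$, insert the bound $|g_sz_s-g_tz_t|\le\sup|g|\,|z_s-z_t|+|g_s-g_t||z_t|$ in (\ref{ip2}), and use dominated convergence for the second term.

For admissible $\sigma$, formulas (\ref{ip1}) and (\ref{ip2}) give $\mathrm E|X_t-X_s|^2\lesssim(t-s)^{2H}+\kappa(t)-\kappa(s)$ for $s<t$, with $\kappa$ continuous and nondecreasing. So $X$ has a continuous version, by Kolmogorov's criterion after a change of time. We regard $P_\sigma$ as a law on continuous paths, where the values at dyadic times generate the Borel sets.

\subsection{Gaussian measures}

We use two classical theorems; see Bogachev (1998), Chapters 2 and 6. Let $q_\sigma(f)=\|\sigma^\top f\|_\cH^2$ for $\R^d$ valued dyadic step functions $f$.

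\emph{Feldman--H\'ajek theorem.} The laws $P_\sigma$ and $P_\tau$ are equivalent or mutually singular. They are equivalent if and only if $q_\sigma$ and $q_\tau$ are bounded by constant multiples of each other, and $q_\sigma-q_\tau$ extends to a Hilbert--Schmidt form on the completion with respect to $q_\tau$.

\emph{Cameron--Martin theorem.} Let $y$ be a continuous path with $y_0=0$, and suppose that
\begin{equation}\label{cm}
\Big|\int f\cdot dy\Big|\le\Lambda\,q_\sigma(f)^{1/2}\qquad\text{for all dyadic step functions }f .
\end{equation}
Then the translate of $P_\sigma$ by $y$ is equivalent to $P_\sigma$, and their total variation distance is at most $\Lambda$.

\end{document}
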